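\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\Sp{\mathbb{S}}
\def\Ball{\mathbb{B}}
\def\B{\mathbf{B}}
\def\K{\mathbf{K}}
\def\F{\mathcal{F}}
\def\E{\mathcal{E}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\e{\mathbf{e}}
\def\vol{{\rm vol}\,}

\begin{document}
\title[A computational threshold for non Gaussian integrals]{A sharp computational threshold for non Gaussian integrals of positive forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the complexity of approximating the non Gaussian integral $\int_{\R^n}\exp(-g)$, or equivalently the volume of $\{\x:g(\x)\leq1\}$, when $g$ is a form of fixed even degree $d\geq4$ with $\Vert\x\Vert^d\leq g\leq\kappa\Vert\x\Vert^d$. If $\kappa\leq d/(d-2)$ then $g$ is known to be convex, and so there is a randomized polynomial-time approximation scheme. We prove that this value is the exact computational threshold. For every fixed $\kappa>d/(d-2)$ and $\eta>0$, approximation within a factor $\exp(n^{1-\eta})$ is NP-hard, even when both bounds on $g$ are certified by sums of squares. Under the Exponential Time Hypothesis, a factor $\exp(cn)$ cannot be achieved in polynomial time either, for some $c>0$ depending on $d$ and $\kappa$. We also bound the width of the transition. The approximation scheme extends to values of $\kappa$ that exceed the threshold by $O(\sqrt{(\log n)/n})$, whereas NP-hardness holds for an excess $n^{-1/3+\epsilon}$. Finally, with the weight $\Vert\x\Vert^{\lambda n}$ in the integral, for fixed rational $\lambda\geq0$, the threshold is $\beta/(\beta-2)$ with $\beta=(1+\lambda)d$.
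\end{abstract}

\maketitle

\section{Introduction}

The integral of $\exp(-g)$ over $\R^n$ is given by a determinant when $g$ is a positive definite quadratic form. For forms of higher degree it is called an {\it integral discriminant}, and explicit expressions are available only in special cases; see Morozov and Shakirov \cite{morozov}. Lasserre \cite{lasserre} studied such integrals through the identity
\begin{equation}
\label{identity}
\int_{\R^n}h\,\exp(-g)\,d\x\,=\,\Gamma\Big(1+\frac{n+p}{d}\Big)\int_{\{\x\,:\,g(\x)\leq1\}}h\,d\x,
\end{equation}
where $g$ and $h$ are positively homogeneous of degrees $d$ and $p$. He deduced that the volume of the sublevel set is a convex function of $g$, and that enclosing a compact set in a sublevel set of minimum volume is a convex problem. He also deduced that the left-hand side of (\ref{identity}) can be approximated with the semidefinite hierarchy of Henrion et al. \cite{sirev}. Other convergent schemes were given later in \cite{lasserre-volume,henrion-lasserre}.

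Here we ask how efficient any such scheme can be when the degree is fixed and the number of variables grows. Without a hypothesis on $g$ one expects little, since testing nonnegativity of a quartic is already NP-hard. So we assume that $g$ is safely positive, namely that
\begin{equation}
\label{promise}
\Vert\x\Vert^d\,\leq\,g(\x)\,\leq\,\kappa\,\Vert\x\Vert^d,\qquad\forall\,\x\in\R^n,
\end{equation}
and we look for the values of the ``condition number'' $\kappa$ for which the integral can be approximated in polynomial time.

Part of the answer is a combination of two known results. Blekherman \cite[Theorem 4.75]{blekherman} proved that (\ref{promise}) with $\kappa\leq d/(d-2)$ forces $g$ to be convex (see also Saunderson \cite[Theorem 2.1]{saunderson}). Dyer, Frieze and Kannan \cite{dfk} proved that the volume of a convex body can be approximated in randomized polynomial time. However, convexity is only a sufficient condition, and various nonconvex sets are tractable. Examples are star-shaped bodies with a large kernel (Chandrasekaran et al. \cite{cdv}), and the sets treated by Vempala and Wibisono \cite{vempala} and by Barvinok \cite{barvinok}. For quadratic forms no value of $\kappa$ causes any difficulty. To the best of our knowledge, no hardness result was known under (\ref{promise}) with a constant $\kappa$, however large.

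\subsection*{Contribution}

We fix an even degree $d\geq4$ and a rational $\lambda\geq0$, and we consider (\ref{identity}) with $h=\Vert\x\Vert^{\lambda n}$. Let
\[\kappa^*\,:=\,\frac{(1+\lambda)d}{(1+\lambda)d-2}.\]
In the basic case $h=1$ this is Blekherman's constant $d/(d-2)$. In particular $\kappa^*=2$ for quartics.

(a) {\bf The threshold:} For $\kappa\leq\kappa^*$ there is a randomized polynomial-time approximation scheme. Our main result is that for {\it every} fixed $\kappa>\kappa^*$ and $\eta>0$, approximation within a factor $\exp(n^{1-\eta})$ is NP-hard (Corollary \ref{coro-threshold}). In the hard instances both inequalities (\ref{promise}) have explicit sum of squares certificates, so the difficulty is not that of checking positivity. Under the Exponential Time Hypothesis (ETH) the factor improves to $\exp(cn)$ for some $c>0$. This is optimal up to the value of $c$, because (\ref{promise}) alone determines the integral within a factor $\exp(O(n))$.

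(b) {\bf The transition:} Let $\kappa=\kappa^*+\delta$ with $0<\delta\leq1$. We show that the integral is the volume of a star body within a dilation $1+O(\delta^2)$ of an explicit convex body, and that the exponent $2$ is sharp. As a result, the approximation scheme remains polynomial for $\delta=O(\sqrt{(\log n)/n})$ (Theorem \ref{th-algo}). On the other hand, NP-hardness holds as soon as $\delta\geq n^{-1/3+\epsilon}$ (Theorem \ref{th-hard}). We do not settle the range in between.

(c) {\bf Large condition numbers:} If $\kappa\geq n^a$ for some $a>0$, it is NP-hard to gain a constant factor, in the logarithm of the error, over the estimate that uses only (\ref{promise}) (Theorem \ref{th-large}).

(d) {\bf Minimum volume:} The lower bounds also apply to the objective function and to the optimal value of the convex minimum volume problem of \cite{lasserre} (Corollary \ref{coro-minvol}).

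\smallskip
Sharp computational thresholds are known for discrete spin systems; see Sly \cite{sly}. The closest analogue of (a) is due to Galanis et al. \cite{gkk}, who proved that the Ising partition function is hard to approximate once the spectrum of the interaction matrix has width larger than $1$. As in these works, our reduction uses a system that has just undergone a phase transition. Here the transition is produced by a Chebyshev polynomial, and it makes a small block of coordinates carry a positive share of the norm. We encode cliques by the theorem of Motzkin and Straus \cite{motzkin}, which Baldoni et al. \cite{baldoni} used to prove hardness of integrating polynomials of unbounded degree on a simplex. The ETH bound relies on the inapproximability of the $2\to4$ norm, due to Barak et al. \cite{barak} and based on work of Harrow and Montanaro \cite{harrow}.

\section{Non Gaussian integrals up to the threshold}

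\subsection{Notation and definitions}

Let $\Sp^{n-1}$ and $\Ball^n$ be the Euclidean unit sphere and unit ball of $\R^n$, $n\geq2$. With $d\geq4$ even and $\lambda\geq0$ rational, both fixed, set
\[\gamma:=\frac{1+\lambda}{d},\qquad \beta:=\gamma d^2=(1+\lambda)d\,\geq4,\qquad \kappa^*=\frac{\beta}{\beta-2}\,\leq2.\]
The constants $c_i,C_i$ are positive and depend only on $d$ and $\lambda$. Let $\F_n(\kappa)$ be the set of forms of degree $d$ in $n$ variables that satisfy (\ref{promise}), and let
\[Z(g)\,:=\,\int_{\R^n}\Vert\x\Vert^{\lambda n}\exp(-g(\x))\,d\x.\]
With a positive continuous function $F$ on $\Sp^{n-1}$ we associate the gauge $N_F(\x):=\Vert\x\Vert\,F(\x/\Vert\x\Vert)^\gamma$ and the star body $G_F:=\{\x:N_F(\x)\leq1\}$. In polar coordinates,
\begin{equation}
\label{polar}
Z(g)\,=\,\frac{\Gamma(\gamma n)}{d}\int_{\Sp^{n-1}}g(\theta)^{-\gamma n}\,d\theta\,=\,\frac{n\,\Gamma(\gamma n)}{d}\,\vol(G_g).
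\end{equation}
When $\lambda=0$, $G_g$ is the sublevel set $\{\x:g(\x)\leq1\}$.

The input of an algorithm consists of $n$, a rational $\kappa$, and the full list of rational coefficients of a form $g$ that is promised to lie in $\F_n(\kappa)$. The algorithm approximates $Z$ {\it within a factor $R$} if its output lies in $[Z(g)/R,\,R\,Z(g)]$, with probability at least $3/4$ if it is randomized. By (\ref{polar}), the {\it trivial estimate} $\kappa^{-\gamma n/2}Z(\Vert\x\Vert^d)$ is within a factor $\kappa^{\gamma n/2}$.

NP-hardness refers to polynomial-time Turing reductions. ETH is the hypothesis that 3-SAT in $N$ variables cannot be solved in time $2^{o(N)}$. For statements about randomized algorithms it is understood in its randomized form.

We will use a theorem of Banach \cite{banach}: if a form $u$ of degree $k$ satisfies $\vert u\vert\leq1$ on $\Sp^{n-1}$, then its symmetric $k$-linear form $U$ satisfies $\vert U(\x_1,\ldots,\x_k)\vert\leq1$ for all unit vectors $\x_i$. In particular $\Vert\nabla u\Vert\leq k$ on $\Ball^n$.

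\subsection{A nearby convex body}

For $\kappa=\kappa^*+\delta$ with $0\leq\delta\leq1$, define
\begin{equation}
\label{btau}
b:=1-\frac1\kappa,\qquad \tau:=b-\frac2\beta=\frac{\delta}{\kappa\kappa^*},\qquad\mbox{so that}\quad\frac\delta6\leq\tau\leq\delta.
\end{equation}

\begin{thm}
\label{th-convex}
Let $g\in\F_n(\kappa)$ with $\kappa=\kappa^*+\delta$, $0\leq\delta\leq1$, and let $A:=72\beta$. On $\Sp^{n-1}$ define
\[v:=\frac{\kappa-g}{\kappa-1},\qquad \tilde g\,:=\,g+\kappa\,\frac{A\tau^2\,v}{v+A\tau}\]
(with $\tilde g:=g$ if $\delta=0$). Then $G_{\tilde g}$ is convex, and $g\leq\tilde g\leq(1+72\beta\delta^2)\,g$.
\end{thm}

For a proof see \S \ref{proof-convex}. The case $\lambda=\delta=0$ is Blekherman's theorem. Observe that the bound on $\tilde g/g-1$ is of order $\delta^2$, whereas adding a multiple of $\Vert\x\Vert^d$ to $g$ and invoking that theorem would give order $\delta$. The reason is that convexity can fail only where $g$ is close to its upper bound $\kappa$.

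\subsection{Approximating the integral}

\begin{thm}
\label{th-algo}
Let $\kappa=\kappa^*+\delta$ with $0\leq\delta\leq1$, and let $M:=\exp(72(1+\lambda)^2n\delta^2)$. On $\F_n(\kappa)$:

{\rm (a)} A randomized algorithm approximates $Z$ within a factor $1+\epsilon$, for any given $\epsilon\in(0,1)$, in time polynomial in the input size, $1/\epsilon$ and $M$. In particular, this is a fully polynomial randomized approximation scheme if $\delta=O(\sqrt{(\log n)/n})$.

{\rm (b)} A randomized polynomial-time algorithm approximates $Z$ within a factor $2M$.
\end{thm}

\begin{proof}
We use the following result of \cite{dfk} (see also \cite{kls}). Let a convex body be given by a membership oracle, and let it lie between two given concentric balls whose radii have bounded ratio. Then, in randomized time polynomial in $n$ and $1/\epsilon$, one can approximate its volume within a factor $1+\epsilon$, and one can sample from a distribution within total variation distance $\epsilon$ of the uniform one.

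Let $\rho:=1+72\beta\delta^2$ and $\hat g:=\tilde g/\rho$. By Theorem \ref{th-convex}, $G_{\hat g}$ is convex and $g/\rho\leq\hat g\leq g$. Since $\beta\gamma=(1+\lambda)^2$,
\[G_g\subset G_{\hat g}\qquad\mbox{and}\qquad\vol(G_{\hat g})\,\leq\,\rho^{\gamma n}\,\vol(G_g)\,\leq\,M\,\vol(G_g).\]
The body $G_{\hat g}$ lies between the balls of radii $3^{-\gamma}$ and $\rho^\gamma$. Membership of a rational point in $G_g$ or $G_{\hat g}$ is decided in rational arithmetic, because $d$ is even and $\gamma$ is a fixed rational. So we can approximate $\vol(G_{\hat g})$, which with (\ref{polar}) gives (b).

For (a), it remains to estimate $\vol(G_g)/\vol(G_{\hat g})$, which is at least $1/M$. Draw $O(M/\epsilon^2)$ independent points of $G_{\hat g}$, each within total variation distance $\epsilon/(100M)$ of the uniform distribution. By Chebyshev's inequality, the proportion that falls in $G_g$ has relative error at most $\epsilon/10$ with probability at least $0.9$.

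Finite precision causes no difficulty. Indeed, the Lipschitz constant of $N_g$ is bounded in terms of $d$ and $\lambda$, and for $\zeta\leq1/n$ the shell $\{\x:\vert N_g(\x)-1\vert\leq\zeta\}$ has volume $O(n\zeta)\,\vol(G_g)$.
\end{proof}

\section{Lower bounds beyond the threshold}

\subsection{A family of forms}
\label{family}

Let $\kappa=\kappa^*+\delta$ with $0<\delta\leq1$, and let $b,\tau$ be as in (\ref{btau}). Split the variables as $\x=(\w,\z)\in\R^{n-m}\times\R^m$, and let
\[v_0(\x)\,:=\,\Big({\rm Im}\,\big(\Vert\w\Vert+i\Vert\z\Vert\big)^{d/2}\Big)^2.\]
Then $\Vert\x\Vert^d-v_0$ is the square of the corresponding real part. Each of these two squares is the square of a polynomial in $\Vert\w\Vert^2$ and $\Vert\z\Vert^2$, multiplied by $1$, $\Vert\w\Vert^2$, $\Vert\z\Vert^2$ or $\Vert\w\Vert^2\Vert\z\Vert^2$. Hence $v_0$ and $\Vert\x\Vert^d-v_0$ are forms of degree $d$ with integer coefficients, and both are sums of squares (SOS).

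Call a quartic form $q$ in $\z$ {\it admissible} if $0\leq q\leq\Vert\z\Vert^4$, and write $Q(q):=\max\{q(\z):\Vert\z\Vert=1\}$. For such $q$ define
\begin{equation}
\label{gq}
g_q(\x)\,:=\,\kappa\left[\,\Vert\x\Vert^d-\Big(b-\frac\tau2\Big)v_0(\x)-\frac\tau2\,q(\z)\,\Vert\x\Vert^{d-4}\right].
\end{equation}
As $\kappa-1=\kappa b$, we have
\begin{equation}
\label{certificates}
\begin{split}
\kappa\Vert\x\Vert^d-g_q&=\kappa\Big(b-\frac\tau2\Big)v_0+\frac{\kappa\tau}2\,q\,\Vert\x\Vert^{d-4},\\
g_q-\Vert\x\Vert^d&=\kappa\Big(b-\frac\tau2\Big)\big(\Vert\x\Vert^d-v_0\big)+\frac{\kappa\tau}2\big(\Vert\x\Vert^4-q\big)\Vert\x\Vert^{d-4}.
\end{split}
\end{equation}
And so $g_q\in\F_n(\kappa)$. Moreover, both differences in (\ref{certificates}) are SOS whenever $q$ and $\Vert\z\Vert^4-q$ are SOS.

The next result shows that when $n$ is much larger than $m$, the integral $Z(g_q)$ detects the {\it maximum} of $q$.

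\begin{proposition}
\label{prop-compare}
There exist $c_2,C_2>0$ with the following property. If $n\geq m+3$, $0<\delta\leq1$, and $q,q'$ are admissible with $Q(q')\geq Q(q)$, then
\[\log Z(g_{q'})-\log Z(g_q)\,\geq\,c_2\,n\,\delta^3\,\big(Q(q')-Q(q)\big)-C_2\,m\log n.\]
\end{proposition}

For a proof see \S \ref{proof-compare}.

\begin{example}
Let $d=4$ and $\lambda=0$, so that $\kappa^*=2$ and $\tau=1/2-1/\kappa$. Then
\[g_q/\kappa\,=\,\Vert\w\Vert^4+\Vert\z\Vert^4-2\tau\,\Vert\w\Vert^2\Vert\z\Vert^2-\frac\tau2\,q(\z).\]
For fixed $m$ and large $n$, the integral is governed by the minimum of this expression over $\z$ with $\Vert\w\Vert=1$. For $\tau=0$ the minimum is at $\z=0$. For $\tau>0$ it moves to $\Vert\z\Vert^2=\tau/(1-\tau Q/2)$, in a direction that maximizes $q$, where $Q=Q(q)$. The function $\Lambda$ of \S \ref{proof-compare}, which gives the exponential rate of $Z(g_q)$ up to a term independent of $q$, is then
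\[\Lambda(Q)\,=\,-\frac14\log\Big(1-\frac{\tau^2}{1-\tau Q/2}\Big)\,=\,\frac{\tau^2}{4}+\frac{Q\,\tau^3}{8}+O(\tau^4).\]
So convexity fails at order $\tau^2$, while $q$ first appears at order $\tau^3$. These are the exponents of $\delta$ in Theorems \ref{th-algo} and \ref{th-hard}.
\end{example}

\subsection{Hardness of approximation}

\begin{thm}
\label{th-hard}
Let $\epsilon>0$. Let $\delta=\delta(n)$ be rational, computable in time polynomial in $n$, and such that $n^{-1/3+\epsilon}\leq\delta\leq1$ for all large $n$. Let $\kappa=\kappa^*+\delta$.

{\rm (a)} For every $\eta\in(0,1)$, it is NP-hard to approximate $Z$ on $\F_n(\kappa)$ within a factor $\exp\big((n\delta^3)^{1-\eta}\big)$. This remains true if $g-\Vert\x\Vert^d$ and $\kappa\Vert\x\Vert^d-g$ are given as sums of squares with nonnegative rational weights.

{\rm (b)} There exists $c_0>0$ such that, under ETH, no polynomial-time algorithm approximates $Z$ on $\F_n(\kappa)$ within a factor $\exp(c_0\,n\delta^3)$.
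\end{thm}

For a proof see \S \ref{proof-hard}. Taking $\delta$ constant we obtain the announced threshold.

\begin{corollary}
\label{coro-threshold}
Let $\kappa\geq1$ be a fixed rational.

{\rm (a)} If $\kappa\leq\kappa^*$, then $Z$ has a fully polynomial randomized approximation scheme on $\F_n(\kappa)$.

{\rm (b)} If $\kappa>\kappa^*$, then for every $\eta>0$ it is NP-hard to approximate $Z$ on $\F_n(\kappa)$ within a factor $\exp(n^{1-\eta})$. Under ETH, there exists $c=c(d,\lambda,\kappa)>0$ such that no polynomial-time algorithm achieves a factor $\exp(cn)$.
\end{corollary}

\begin{proof}
The sets $\F_n(\kappa)$ increase with $\kappa$. So (a) is Theorem \ref{th-algo} with $\delta=0$. For (b) we may assume $\eta<1$. Apply Theorem \ref{th-hard} with $\delta=\min[1,\kappa-\kappa^*]$ and with $\eta/2$ in place of $\eta$.
\end{proof}

In particular, unless ${\rm P}={\rm NP}$, none of the deterministic schemes of \cite{lasserre,lasserre-volume,henrion-lasserre} can reach even this crude accuracy in polynomial time on all quartics with $\Vert\x\Vert^4\leq g\leq2.01\Vert\x\Vert^4$. Of course this says nothing against their convergence for fixed $n$.

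When $\kappa$ grows like a power of $n$, the exponent in the trivial estimate is itself optimal.

\begin{thm}
\label{th-large}
Let $a>0$ and $\eta\in(0,1)$. Let $\kappa=\kappa(n)\geq n^a$ be rational and computable in time polynomial in $n$. Then it is NP-hard to approximate $Z$ on $\F_n(\kappa)$ within a factor $\kappa^{(1-\eta)\gamma n/2}$.
\end{thm}

For a proof see \S \ref{proof-large}.

\subsection{The minimum volume problem}

For compact $\K\subset\R^n$, the problem $\mathcal P$ of \cite[\S 3]{lasserre} is to minimize the convex function $g\mapsto\int\exp(-g)\,d\x$ over positive forms $g$ of degree $d$ with $g\leq1$ on $\K$. The difficulty pointed out there is the description of the constraint. Corollary \ref{coro-threshold} with $\lambda=0$ shows that evaluating the objective function is a second difficulty. The optimal value is hard to approximate as well.

\begin{corollary}
\label{coro-minvol}
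Fix a rational $\kappa>d/(d-2)$ and $\eta>0$. It is NP-hard to approximate the optimal value of $\mathcal P$ within a factor $\exp(n^{1-\eta})$, even if $\K$ is defined by one polynomial inequality of degree $d$ and $\kappa^{-1/d}\,\Ball^n\subset\K\subset\Ball^n$.
\end{corollary}

\begin{proof}
Take $\K=\{\x:g(\x)\leq1\}$ with $g\in\F_n(\kappa)$. Every feasible sublevel set contains $\K$, and $g$ is feasible. So by (\ref{identity}) the optimal value is $\int\exp(-g)\,d\x$, and Corollary \ref{coro-threshold}(b) applies.
\end{proof}

\begin{remark}
Two gaps remain. We do not know the complexity when $\kappa-\kappa^*$ lies between the orders $\sqrt{(\log n)/n}$ and $n^{-1/3+\epsilon}$. Theorem \ref{th-convex} cannot be improved to close this gap; see Remark \ref{rem-sharp}. Also, for fixed $\kappa>\kappa^*$ we exclude a factor $\exp(cn)$ only under ETH. By the proof of Theorem \ref{th-hard}(b), this would become NP-hardness if approximating the $2\to4$ norm within a factor $\sqrt2$ were shown to be NP-hard.
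\end{remark}

\section{Proofs}

\subsection{Proof of Theorem \ref{th-convex}}
\label{proof-convex}

Let $\x,\e$ be orthonormal. For a function on $\Sp^{n-1}$, primes denote derivatives at $t=0$ along the great circle $t\mapsto\x\cos t+\e\sin t$. Recall that the degree one homogeneous extension of a smooth function $\Psi$ is convex if and only if $\Psi+\Psi''\geq0$ for all such $\x,\e$. For $F>0$ and $\Psi=F^\gamma$,
\[\Psi+\Psi''\,=\,F^{\gamma-1}\Big(F+\gamma F''+\gamma(\gamma-1)\frac{F'^2}{F}\Big).\]
Let $s:=\max[0,1-\gamma]$, so that $s\leq(d-1)/d$. Then $G_F$ is convex as soon as
\[\E(F)\,:=\,F+\gamma F''-\gamma s\,\frac{F'^2}{F}\,\geq\,0\qquad\mbox{for all }\x,\e.\]

We first show that at the threshold this inequality holds with some slack.

\begin{lemma}
\label{lemma-slack}
Let $v$ be a form of degree $d$ with $0\leq v\leq1$ on $\Sp^{n-1}$, and let $f:=1-2v/\beta$. Then on $\Sp^{n-1}$,
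\[v'^2\leq d^2v(1-v),\qquad\vert v''\vert\leq d^2/2,\qquad \E(f)\geq v/8.\]
\end{lemma}

\begin{proof}
The form $u:=\Vert\cdot\Vert^d-2v$ satisfies $\vert u\vert\leq1$ on $\Sp^{n-1}$. Let $U$ be its symmetric $d$-linear form, and let $u_j$ be the value of $U$ at $j$ copies of $\e$ and $d-j$ copies of $\x$. Then
\[u(\x)=u_0,\qquad u'=d\,u_1,\qquad u''=d(d-1)\,u_2-d\,u_0.\]
By Banach's theorem $\vert u_j\vert\leq1$, so $\vert u''\vert\leq d^2$. The same theorem has three further consequences.
\begin{itemize}
\item The linear form $U(\x,\ldots,\x,\cdot)$ has norm at most $1$. Hence $u_0^2+u_1^2\leq1$.
\item The bilinear form $U(\x,\ldots,\x,\cdot,\cdot)$ has norm at most $1$, so adding the identity to it gives a positive semidefinite form. Hence $u_1^2\leq(1+u_0)(1+u_2)$.
\item The quartic $V(\y):=U(\x,\ldots,\x,\y,\y,\y,\y)$ is at least $-1$ on unit vectors. Its values at $(\x\pm\e)/\sqrt2$ add up to $(u_0+6u_2+u_4)/2$. Since $u_4\leq1$, we get $6(1+u_2)\geq1-u_0$.
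\end{itemize}
As $v=(1-u)/2$ on the sphere, the first two assertions follow.

Next, $f=1-(1-u)/\beta$ and $\beta=\gamma d^2$, which yields
\[\E(f)\,=\,\frac{d-1}{d}(1+u_2)+\Big(\frac1d-\frac1\beta\Big)(1-u_0)-\frac{s\,u_1^2}{\beta-1+u_0}.\]
The middle term is nonnegative. Since $\beta-1+u_0\geq3+u_0\geq2(1+u_0)$, the last fraction is at most $\frac{d-1}{2d}(1+u_2)$. Therefore
\[\E(f)\,\geq\,\frac{d-1}{2d}(1+u_2)\,\geq\,\frac38\cdot\frac{1-u_0}{6}\,=\,\frac v8.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-convex}]
The function $v$ is the restriction of a form of degree $d$, with $0\leq v\leq1$ and $g=\kappa(1-bv)$ on the sphere. If $\delta=0$ then $g=\kappa f$ and Lemma \ref{lemma-slack} applies. So let $\delta>0$. Since $\kappa\tau^2\leq\delta^2$ and $g\geq1$,
\[0\,\leq\,\tilde g-g\,\leq\,\kappa A\tau^2\,\leq\,A\delta^2g.\]

It remains to prove convexity. For $t\geq0$ let $H(t):=\tau t^2/(t+A\tau)$. Then $\tau t-H(t)=A\tau^2t/(t+A\tau)$, and so
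\[\tilde g\,=\,\kappa F\qquad\mbox{with}\quad F:=f-\xi,\quad \xi:=H\circ v.\]
The function $H$ and its derivative vanish at $0$, and its second derivative is $2A^2\tau^3/(t+A\tau)^3\in[0,2/A]$. So its first derivative lies in $[0,2t/A]$. By Lemma \ref{lemma-slack}, $\vert v'\vert\leq d/2$ and $v'^2\leq d^2v$. The chain rule now gives
\[0\leq\xi\leq\frac vA,\qquad\vert\xi'\vert\leq\frac{d\,v}{A},\qquad \xi''\,\leq\,\frac{2v}{A}\cdot\frac{d^2}2+\frac2A\,d^2v\,=\,\frac{3d^2v}{A}.\]
Moreover $f\geq1/2$, $F\geq1/4$ and $\vert f'\vert\leq d/4$. Hence $F'^2-f'^2\leq2\vert f'\xi'\vert+\xi'^2\leq d^2v/A$, and
\[\frac{F'^2}{F}-\frac{f'^2}{f}\,=\,\frac{F'^2-f'^2}{F}+\frac{f'^2\,\xi}{fF}\,\leq\,\frac{4d^2v}{A}+\frac{d^2v}{2A}\,\leq\,\frac{5d^2v}{A}.\]
Using $\gamma d^2=\beta$ and $s\leq1$, we conclude that
\[\E(F)\,\geq\,\E(f)-\frac{(1+3\beta+5\beta)\,v}{A}\,\geq\,\frac v8-\frac{9\beta v}{A}\,=\,0.\]
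So $G_F$ is convex, and so is its dilate $G_{\tilde g}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop-compare}}
\label{proof-compare}

On $\Sp^{n-1}$ we have $v_0=T(\Vert\z\Vert^2)$, where $T$ is the polynomial defined by $T(\sin^2t)=\sin^2(dt/2)$. In particular $T(0)=0$, $T'(0)=d^2/4$, and $0\leq T\leq1$ on $[0,1]$. Hence $g_q=\kappa\,\Phi_q(\z)$ on the sphere, with
\[\Phi_q(\z)\,:=\,1-\Big(b-\frac\tau2\Big)T(\Vert\z\Vert^2)-\frac\tau2\,q(\z)\ \in\ \Big[\frac13,1\Big],\qquad\z\in\Ball^m.\]
Under the uniform distribution on $\Sp^{n-1}$, the block $\z$ has a density proportional to $(1-\Vert\z\Vert^2)^{(n-m-2)/2}$ on $\Ball^m$. So by (\ref{polar}), $Z(g_q)$ is a constant independent of $q$ times
\[I(q)\,:=\,\frac1{\vol(\Ball^m)}\int_{\Ball^m}\Phi_q(\z)^{-\gamma n}\,(1-\Vert\z\Vert^2)^{(n-m-2)/2}\,d\z.\]
For $Q\in[0,1]$ and $y\in[0,1)$ define
\[\varphi_Q(y):=\frac12\log(1-y)-\gamma\log\Big(1-\Big(b-\frac\tau2\Big)T(y)-\frac\tau2\,Qy^2\Big),\]
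and let $\Lambda(Q):=\max_y\varphi_Q(y)$. The maximum is attained, and $\Lambda(Q)\geq\varphi_Q(0)=0$.

\begin{lemma}
\label{lemma-laplace}
There exists $C_1$ such that $\vert\log I(q)-n\Lambda(Q(q))\vert\leq C_1\,m\log n$ for all admissible $q$ and all $n\geq m+3$.
\end{lemma}

\begin{proof}
Let $W(\z):=\frac12\log(1-\Vert\z\Vert^2)-\gamma\log\Phi_q(\z)$. Maximizing first over the direction of $\z$, we see that $\max W=\Lambda:=\Lambda(Q(q))$. The integrand of $I(q)$ equals $\exp((n-m-2)W)\,\Phi_q^{-\gamma(m+2)}$. Since $\Lambda\geq0$,
\[I(q)\,\leq\,3^{\gamma(m+2)}\exp(n\Lambda).\]

On the other hand, the integrand is at least $\exp(nW)$. Let $\z^*$ maximize $W$, and let $\z$ belong to the ball $(1-\frac1n)\z^*+\frac1n\Ball^m\subset\Ball^m$. By concavity,
\[1-\Vert\z\Vert^2\,\geq\,(1-1/n)\,(1-\Vert\z^*\Vert^2).\]
By Banach's theorem $\Vert\nabla q\Vert\leq4$ on $\Ball^m$. So $\Phi_q$ is Lipschitz on $\Ball^m$ with constant $L:=2\max_{[0,1]}\vert T'\vert+2$, which does not depend on $m$. As $\Vert\z-\z^*\Vert\leq2/n$ and $\Phi_q\geq1/3$, we get $\Phi_q(\z)\leq(1+6L/n)\,\Phi_q(\z^*)$. Using $(1-1/n)^{n/2}\geq1/2$ and integrating over this ball,
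\[I(q)\,\geq\,\tfrac12\exp(-6L\gamma)\,n^{-m}\exp(n\Lambda).\qedhere\]
\end{proof}

The hypothesis $\kappa>\kappa^*$ is used in the next lemma.

\begin{lemma}
\label{lemma-gap}
There exists $c_1>0$ such that, for $0\leq Q\leq Q'\leq1$,
\[\Lambda(Q)\,\geq\,\frac{c_1}{4}\,\tau^2\qquad\mbox{and}\qquad\Lambda(Q')-\Lambda(Q)\,\geq\,\frac{\gamma c_1^2}{2}\,\tau^3\,(Q'-Q).\]
\end{lemma}

\begin{proof}
Choose $y_0\in(0,1/2]$ such that $T'\geq0$ on $[0,y_0]$, and let $L':=\max_{[0,1]}\vert T''\vert$. Since $b-\tau/2=2/\beta+\tau/2$,
\[\gamma\Big(b-\frac\tau2\Big)T'(0)\,=\,\frac\beta4\Big(\frac2\beta+\frac\tau2\Big)\,\geq\,\frac12+\frac\tau2.\]
The argument of the second logarithm in $\varphi_Q$ lies in $(0,1]$. So for $y\in[0,y_0]$,
\[\varphi_Q'(y)\,\geq\,\gamma\Big(b-\frac\tau2\Big)T'(y)-\frac1{2(1-y)}\,\geq\,\frac\tau2-(\gamma L'+1)\,y.\]
With $c_1:=\min[\,y_0,\,1/(4\gamma L'+4)\,]$ we obtain $\varphi_Q'\geq\tau/4$ on $[0,c_1\tau]$. This proves the first inequality. It also shows that any maximizer $y^*$ of $\varphi_Q$ satisfies $y^*\geq c_1\tau$. Finally, the logarithm has slope at least $1$ on $(0,1]$, and so
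\[\Lambda(Q')-\Lambda(Q)\,\geq\,\varphi_{Q'}(y^*)-\varphi_Q(y^*)\,\geq\,\frac{\gamma\tau}2\,(Q'-Q)\,(y^*)^2.\qedhere\]
\end{proof}

Proposition \ref{prop-compare} follows from Lemmas \ref{lemma-laplace} and \ref{lemma-gap} and from $\tau\geq\delta/6$, with $c_2=\gamma c_1^2/432$ and $C_2=2C_1$. \qed

\begin{remark}
\label{rem-sharp}
The order $\delta^2$ in Theorem \ref{th-convex} is sharp for every $n\geq2$. Take $g=g_q$ with $m=1$ and $q=0$, and let $y^*$ maximize $\varphi_0$. Let $\x_\pm:=(\sqrt{1-y^*}\,\w_0,\pm\sqrt{y^*})$ for some unit vector $\w_0$. At the midpoint of $\x_\pm$ the gauge $N_g$ equals $\exp(\Lambda(0))\,N_g(\x_\pm)$. So if $g\leq F\leq(1+\epsilon)g$ and $G_F$ is convex, then $(1+\epsilon)^\gamma\geq\exp(\Lambda(0))$. By Lemma \ref{lemma-gap}, $\epsilon\geq c_1\delta^2/(144\gamma)$.
\end{remark}

\subsection{Proof of Theorem \ref{th-hard}}
\label{proof-hard}

\begin{proof}
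Write $D:=n\delta^3$, so that $D\geq n^{3\epsilon}$ for large $n$. In both reductions we may assume that $m$ is large.

(a) We reduce from CLIQUE \cite{karp}. Given a graph on $m$ vertices with edge set $E$, and an integer $2\leq j\leq m$, we must decide whether its clique number $\omega$ is at least $j$. Let
\begin{equation}
\label{ms}
q(\z)\,:=\,2\sum_{\{i,l\}\in E}z_i^2z_l^2.
\end{equation}
Both $q$ and $\Vert\z\Vert^4-q$ are nonnegative integer combinations of squares of monomials, so $q$ is admissible. By the Motzkin--Straus theorem \cite{motzkin}, $Q(q)=1-1/\omega$. As a reference we use the admissible form
\[q_0:=Q_0\Vert\z\Vert^4,\qquad Q_0:=1-\frac12\Big(\frac1j+\frac1{j-1}\Big).\]
Then $Q(q)\geq Q_0+1/(2m^2)$ if $\omega\geq j$, and $Q(q)\leq Q_0-1/(2m^2)$ otherwise.

Fix an integer $k\geq2$ with $3\epsilon\eta k\geq4$, and let $n:=m^k$. The forms $g_q$ and $g_{q_0}$, with their SOS certificates (\ref{certificates}), are computed in time polynomial in $m$. We have $D\geq D^\eta\geq m^4$, and so for large $m$,
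\[\frac{c_2D}{2m^2}-C_2\,k\,m\log m\,\geq\,\frac{c_2D}{4m^2}\,\geq\,\frac{c_2m^2}{4}\,D^{1-\eta}\,>\,2D^{1-\eta}.\]
By Proposition \ref{prop-compare}, the difference $\log Z(g_q)-\log Z(g_{q_0})$ is larger than $2D^{1-\eta}$ if $\omega\geq j$, and smaller than $-2D^{1-\eta}$ otherwise. Hence comparing approximations of $Z(g_q)$ and $Z(g_{q_0})$ within a factor $\exp(D^{1-\eta})$ decides whether $\omega\geq j$.

(b) For an $m\times m$ matrix $\B$ let $\Vert\B\Vert_{2\to4}:=\max\{\Vert\B\z\Vert_4:\Vert\z\Vert=1\}$. We use the following consequence of \cite[Theorems 2.5 and 9.4]{barak}, which is obtained there by a reduction from 3-SAT: under ETH, no polynomial-time algorithm approximates $\Vert\B\Vert_{2\to4}$ within a constant factor.

Let $c_0:=c_2/20$, and suppose that $Z$ can be approximated within a factor $\exp(c_0D)$ in polynomial time. Fix an integer $k\geq2$ with $3\epsilon k\geq2$ and let $n:=m^k$, so that $D\geq m^2$. For large $m$,
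\[c_2D/8-C_2\,k\,m\log m\,>\,2c_0D.\]
Given an admissible $q$, consider the test that compares the approximations of $Z(g_q)$ and $Z(g_{q_0})$, where now $q_0:=\frac38\Vert\z\Vert^4$. By Proposition \ref{prop-compare}, the first is larger if $Q(q)\geq1/2$, and the first is smaller if $Q(q)\leq1/4$.

Let $\B\neq0$ be rational with rows $\mathbf b_i$, and let $Q_\B:=\Vert\B\Vert_{2\to4}^4$. Start with $R:=\sum_i\Vert\mathbf b_i\Vert^4$, so that $R/m\leq Q_\B\leq R$. As long as $Q_\B\leq R$, the form $q:=\Vert\B\z\Vert_4^4/R$ is admissible and we may run the test on it.
\begin{itemize}
\item If the first approximation is not larger, then $Q_\B<R/2$. We halve $R$ and repeat.
\item If it is larger, then $R/4<Q_\B\leq R$, and we stop.
\end{itemize}
The procedure stops after at most $1+\log_2m$ tests, and $R^{1/4}$ then approximates $\Vert\B\Vert_{2\to4}$ within a factor $\sqrt2$. This contradicts ETH. If the algorithm for $Z$ is randomized, we replace each call with the median of $O(\log m)$ calls, so that with high probability all answers are correct.
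\end{proof}

\subsection{Proof of Theorem \ref{th-large}}
\label{proof-large}

\begin{proof}
The standard reduction \cite{karp} maps a 3-SAT formula with $j\geq2$ clauses to a graph on $m=3j$ vertices with clique number $\omega\leq j$, where equality holds if and only if the formula is satisfiable. With $q$ as in (\ref{ms}), let $\bar q:=(1-1/j)\Vert\z\Vert^4-q$. By the Motzkin--Straus theorem $\bar q$ is admissible. It has a nonzero real zero if the formula is satisfiable, and otherwise $\bar q\geq\Vert\z\Vert^4/m^2$.

Fix an integer $k\geq2$ with $a\eta k\geq9$, let $n:=m^k$, and define
\[v:=\tfrac12\big[(\Vert\w\Vert^2-\Vert\z\Vert^2)^2+\bar q(\z)\big],\qquad g:=\Vert\x\Vert^d+(\kappa-1)\,v\,\Vert\x\Vert^{d-4}.\]
Since $0\leq v\leq\Vert\x\Vert^4$, we have $g\in\F_n(\kappa)$. By (\ref{polar}), $J:=Z(g)/Z(\Vert\x\Vert^d)$ is the mean of $g^{-\gamma n}$ on $\Sp^{n-1}$. On the sphere, $v=\frac12[(1-2\Vert\z\Vert^2)^2+\bar q(\z)]$, which is a $6$-Lipschitz function of $\z\in\Ball^m$.

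Suppose that the formula is not satisfiable. Distinguishing the cases $\Vert\z\Vert^2\leq1/4$ and $\Vert\z\Vert^2>1/4$, we get $v\geq1/(32m^2)$ on the sphere. Hence $g\geq\kappa/(32m^2)$ there. As $\kappa^{\eta/3}\geq m^3$, for $m\geq32$ we obtain
\[J\,\leq\,\kappa^{-(1-\eta/3)\gamma n}.\]

Suppose now that it is satisfiable. Then $v(\z^*)=0$ for some $\z^*$ with $\Vert\z^*\Vert^2=1/2$. On the ball of radius $1/(6\kappa)$ centered at $\z^*$ we have $g\leq2$, and also $1-\Vert\z\Vert^2\geq1/4$ once $\kappa\geq2$. So the density of $\z$ on this ball is at least $2^{-n}/\vol(\Ball^m)$. For large $m$ this yields
\[J\,\geq\,2^{-(\gamma+1)n}\,(6\kappa)^{-m}\,\geq\,\kappa^{-\eta\gamma n/3}.\]

Therefore an approximation of $J$ within a factor $\kappa^{(1-\eta)\gamma n/2}$ is at least $\kappa^{-(1/2-\eta/6)\gamma n}$ if the formula is satisfiable, and at most $\kappa^{-(1/2+\eta/6)\gamma n}$ otherwise. As $Z(\Vert\x\Vert^d)$ is explicit, this decides satisfiability.
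\end{proof}

\end{document}
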